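# Characterizing Distribution-Independent Evolvability Using Margins and Massart Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Valiant's model of evolvability, the only feedback about a hypothesis is its correlation with the target. The model is equivalent to learning with correlational statistical queries (CSQs). When the input distribution is arbitrary, *weak* learning from such queries is characterized by margin complexity. It has been known since 2011 that margin does not suffice for *strong* learning, but the missing condition has not been identified.

This paper identifies it, at the level of query complexity. A class is strongly CSQ-learnable under all distributions if and only if it has polynomial margin complexity and can be learned to optimal error from statistical queries under Massart noise. We also introduce a centered margin that determines the CSQ complexity at each error level up to a polynomial. For half-spaces with margin $\gamma$ in dimension $\mathrm{poly}(1/\gamma)$, we show that the complexity at small inverse-polynomial error is $\exp(\tilde\Theta(\gamma^{-1/2}))$, and that even error $0.49$ needs $\exp(\Omega(\gamma^{-2/5}))$. Earlier lower bounds were quasi-polynomial. The proofs rest on a connection between the 0-1 loss and the minimum mean square estimate (MMSE) that Heidari and Szpankowski used to learn juntas.

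## I. Introduction

Valiant (2009) modeled evolution as a learning process guided only by the aggregate performance of candidate hypotheses. Under the 0-1 loss, that performance is a correlation $\mathbb E[Y\phi(X)]$. Feldman (2008) proved that a class is evolvable exactly when it is efficiently learnable from estimates of such correlations, called CSQs.

For a known input distribution, CSQs are as powerful as general statistical queries (SQs). The difficult case is the *distribution-independent* one, where a single learner must succeed under all input distributions. Feldman and Valiant (2008) asked what can evolve in this case, and whether weak evolvability implies strong evolvability. Feldman (2008) characterized weak CSQ learning by margin complexity. Feldman (2011) then showed that conjunctions, which have a large margin, are not strongly evolvable. His criterion gives lower bounds only, and the resulting bound is quasi-polynomial at inverse-polynomial error. Thus, it remained to determine what strong evolvability requires beyond a margin, and how large the gap between weak and strong can be.

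This paper answers both questions in terms of the number and tolerance of the queries. We start from an idea of Heidari and Szpankowski (2023). Under any distribution, the 0-1 loss depends on the data only through the signed measure $D_X(x)\,\mathbb E[Y|x]$. The sign of this measure is the optimal predictor, and its 1-norm gives the optimal loss. They learn juntas by estimating its Fourier coefficients, without estimating $D_X$. We apply the same principle to classes for which the signed measure cannot be estimated. The learner keeps a guess of it, and the 1-norm of the guess indicates whether taking the sign will work.

### A. Summary of the Contributions

**A margin for strong learning:** In a feature space, the usual margin is the distance from the origin to the convex hull of the signed examples. We replace the origin by the image of a signed measure of 1-norm at most $\rho$, and call the worst case the *centered margin* $\operatorname{mar}(\mathcal C,\rho)$. The usual margin is $\operatorname{mar}(\mathcal C,0)$.

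**Theorem 1 (abbreviated).** *Up to a small change in $\epsilon$ and factors logarithmic in the domain size, the CSQ complexity of learning $\mathcal C$ with error $\epsilon$ is polynomially related to $1/\operatorname{mar}(\mathcal C,1-2\epsilon)$.*

**The missing condition:** A distribution has Massart noise with respect to $\mathcal C$ when $\mathcal C$ contains the sign of the MMSE. Our main result shows that tolerating this noise is exactly what separates strong from weak CSQ learning. The noise-tolerant learner may use general SQs, including queries about the input distribution that a CSQ learner cannot ask.

**Theorem 2 (abbreviated).** *A class has polynomial CSQ complexity if and only if it has polynomial margin complexity and polynomial SQ complexity under Massart noise.*

**The size of the gap:** For half-spaces with margin $\gamma$, an advantage $\Omega(\gamma)$ over random guessing is easy to obtain. We prove that polynomially many CSQs cannot improve it by more than a polylogarithmic factor. At small error, we find the optimal exponent, both for CSQ learning and for SQ learning with Massart noise. Table I compares these results with earlier work.

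**Table I.** Distribution-independent CSQ learning. For half-spaces, $1/\gamma\le d\le\gamma^{-O(1)}$, and "small error" means $\gamma^{O(1)}\le\epsilon\le\gamma^{1/4}$.

| Problem | Earlier work | This paper |
|---|---|---|
| General class | Weak learning characterized; lower-bound criterion for strong learning | Strong learning characterized (Thms. 1, 2) |
| Half-spaces, small error, lower bound | Quasi-polynomial | $\exp(\Omega(\gamma^{-1/2}))$ (Thm. 3) |
| Half-spaces, small error, upper bound | $\exp(\tilde O(\gamma^{-1}))$ by polynomial approximation | $\exp(\tilde O(\gamma^{-1/2}))$ (Thm. 3) |
| Half-spaces, constant error, lower bound | At most quasi-polynomial | $\exp(\Omega(\gamma^{-2/5}))$ (Thm. 3) |
| Conjunctions on $n$ bits, upper bound | $2^{\tilde O(n^{1/2})}$ by polynomial approximation | $2^{\tilde O(n^{1/3})}$ (Cor. 2) |

### B. Related Works

SQs were introduced by Kearns (1998), and CSQs by Bshouty and Feldman (2002). We review the lines of work closest to ours.

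**Evolvability.** The closest work is Feldman (2011). He represents a target and a distribution by one signed density and bounds the CSQ complexity by the number of queries needed to distinguish it from a reference. For conjunctions of $k$ out of $n$ variables and error $2^{-k}/6$, he obtains the lower bound $(n/8k)^{\Omega(k)}$. He also shows that large-margin half-spaces are evolvable under the square loss. Our results concern the original 0-1 loss.

**Statistical dimensions.** Feldman (2017) characterizes the SQ complexity of general problems using reference distributions and multiplicative weights. The proof of Theorem 1 follows this scheme. Our addition is that the sign rule reduces the relevant references to a 1-norm ball, so the dimension becomes a margin. Testing the sign of a current estimate also appears in agnostic boosting (Feldman, 2010).

**Massart noise.** Chen et al. (2020) connected this noise model to evolvability. They observed that the noise changes correlations as a reweighting of the inputs would, and they adapted Feldman's construction to obtain an SQ lower bound. The easy direction of Theorem 2 is their observation. The general converse is, to our knowledge, new. The SQ lower bounds that we know for Massart half-spaces are quasi-polynomial, although some hold for weaker accuracy requirements than ours (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022). The sign-matching polynomials of Diakonikolas et al. (2022) play a role for Gaussian inputs similar to that of our centered separators.

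**Large-margin half-spaces.** Polynomial approximation gives agnostic learning in time $\exp(\tilde O(1/\gamma))$ (Shalev-Shwartz et al., 2011). Our upper bound uses one-sided approximation, as in reliable learning (Kanade and Thaler, 2014). Dagan and Feldman (2020) prove an exponential lower bound for *non-adaptive* SQs, which does not cover adaptive CSQs. Our hard instances hide a one-dimensional pattern along an unknown direction, following Diakonikolas et al. (2017).

## II. Formulations and Main Results

**Model:** Let $\mathcal X$ be a finite set and $\mathcal C$ a class of functions $f:\mathcal X\to\{-1,1\}$. For a distribution $D$ on $\mathcal X\times\{-1,1\}$, the loss of a predictor $h$ is $\mathcal L_D(h)=\mathbb P\{Y\ne h(X)\}$.

An SQ is a function $\psi:\mathcal X\times\{-1,1\}\to[-1,1]$. An oracle of tolerance $\tau$ answers it with any number within $\tau$ of $\mathbb E_D[\psi]$. The query is a CSQ if $\psi(x,y)=y\phi(x)$, and we then identify it with $\phi$. A learner has *complexity* $Q$ if it makes at most $Q$ adaptive queries of tolerance $1/Q$. It may be randomized, and it must succeed with probability at least $2/3$ against every such oracle. We study two quantities.

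- $\mathsf{CSQ}(\mathcal C,\epsilon)$ is the least complexity of a CSQ learner that attains $\mathcal L_D(h)\le\epsilon$ whenever $Y=f(X)$ for some $f\in\mathcal C$.
- $\mathsf{MSQ}(\mathcal C,\epsilon)$ is the least complexity of an SQ learner that attains $\mathcal L_D(h)\le\mathit{opt}+\epsilon$ whenever some $f\in\mathcal C$ satisfies $f(X)\,\mathbb E[Y|X]\ge0$ almost surely. Here $\mathit{opt}=\mathcal L_D(f)$.

The second setting is general Massart noise: the label $f(x)$ is flipped with an unknown probability $\eta(x)\le1/2$. The input distribution is arbitrary in both settings.

Like the SQ dimension, these quantities do not account for running time. By Feldman (2008), a superpolynomial lower bound on $\mathsf{CSQ}$ rules out evolvability. A polynomial upper bound gives evolvability when the learner also runs in polynomial time.

**Notation:** A signed measure is a function $\nu:\mathcal X\to\mathbb R$. We write $\|\nu\|_1=\sum_x|\nu(x)|$ and $\langle\phi,\nu\rangle=\sum_x\phi(x)\nu(x)$. For a vector-valued map $\Phi$, we write $\Phi[\nu]=\sum_x\nu(x)\Phi(x)$. Unmarked norms are Euclidean, and $\operatorname{sign}[0]=1$. We set $\ell=\ln(2|\mathcal X|)$.

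### A. Warm-Up

The signed measure of $D$ is the MMSE weighted by the input distribution:
$$\mu_D(x)=D(x,1)-D(x,-1)=D_X(x)\,\mathbb E[Y|X=x].$$
A CSQ $\phi$ estimates $\langle\phi,\mu_D\rangle$. The identity $\mathbb 1\{y\neq h\}=(1-yh)/2$ gives the following fact, which underlies the analysis of Heidari and Szpankowski (2023).

**Fact 1.** *Every predictor satisfies $\mathcal L_D(h)=\frac12-\frac12\langle h,\mu_D\rangle$. The minimum is $\frac12-\frac12\|\mu_D\|_1$, attained by $\operatorname{sign}[\mu_D]$.*

For noiseless labels, $\mu=\mu_D$ has 1-norm one. Suppose that the learner holds a guess $\nu$ and asks the query $h=\operatorname{sign}[\nu]$. If the answer disagrees with $\nu$, the guess can be improved. If it agrees, then
$$\mathcal L_D(h)\approx\tfrac12-\tfrac12\langle h,\nu\rangle=\tfrac12-\tfrac12\|\nu\|_1 .$$
This holds even when $\nu$ is far from $\mu$. Therefore, a guess of 1-norm above $1-2\epsilon$ is never an obstacle. The learner only needs a way to refute guesses of smaller norm. A large margin refutes the guess $\nu=0$, and this gives weak learning. Strong learning requires refuting all the others.

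### B. Learning with the Centered Margin

For a signed measure $\nu$ and $\rho\in[0,1)$, define
$$\operatorname{mar}_\nu(\mathcal C)=\max_{\Phi,\,(w_f)}\ \min_{f\in\mathcal C,\,x\in\mathcal X}\big\langle w_f,\ f(x)\Phi(x)-\Phi[\nu]\big\rangle,\qquad \operatorname{mar}(\mathcal C,\rho)=\inf_{\|\nu\|_1\le\rho}\operatorname{mar}_\nu(\mathcal C).$$
The vectors $\Phi(x)$ and $w_f$ range over the unit ball of $\mathbb R^{|\mathcal X|}$. Allowing any Hilbert space gives the same value, since we can project onto the span of the $\Phi(x)$. The *margin complexity* of $\mathcal C$ is $1/\operatorname{mar}(\mathcal C,0)$.

**Algorithm 1: Signed-Measure Learning**

*Input:* a CSQ oracle and parameters $\epsilon,\delta$.

Set $\rho=1-2\epsilon+\delta$, $L=\sqrt{2\ln(32|\mathcal X|)}$, $\tau=\min\{\delta/3,\ \operatorname{mar}(\mathcal C,\rho)/(8L)\}$ and $s\equiv0$. Repeat the following steps.

1. Let $\nu(x)=\sinh s(x)\big/\sum_{x'}\cosh s(x')$.
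2. If $\|\nu\|_1>\rho$, let $\phi=\operatorname{sign}[\nu]$. Otherwise, take $\Phi$ attaining $\operatorname{mar}_\nu(\mathcal C)$, draw a uniform sign vector $\xi$, and let $\phi(x)$ be $\langle\xi,\Phi(x)\rangle/L$ clipped to $[-1,1]$.
3. Ask $\phi$ with tolerance $\tau$. Let $e$ be the answer minus $\langle\phi,\nu\rangle$.
4. If $|e|>2\tau$, update $s\leftarrow s+\tau\operatorname{sign}[e]\,\phi$. Otherwise, if $\|\nu\|_1>\rho$, **return** $\phi$.

**Theorem 1.** *Let $\epsilon\in(0,1/2)$. For $0<\delta\le1-2\epsilon$,*
$$\mathsf{CSQ}(\mathcal C,\epsilon)\ge\Big(\frac{\delta}{2\operatorname{mar}(\mathcal C,1-2\epsilon-\delta)}\Big)^{2/3}.$$
*For $0<\delta<2\epsilon$, Algorithm 1 gives*
$$\mathsf{CSQ}(\mathcal C,\epsilon)=O\Big(\frac{\ell}{\delta^2}+\frac{\ell^2}{\operatorname{mar}(\mathcal C,1-2\epsilon+\delta)^2}\Big).$$

We prove this theorem in Section III-B.

### C. Learning with Massart Noise

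The next theorem expresses the CSQ complexity through two quantities that have been studied separately.

**Theorem 2.** *Let $\epsilon\in(0,1/2)$ and $\gamma_0=\operatorname{mar}(\mathcal C,0)$. Then*

1. $1/\gamma_0\le4\,\mathsf{CSQ}(\mathcal C,1/4)^{3/2}$ *and* $\mathsf{MSQ}(\mathcal C,\epsilon)=O\big(\mathsf{CSQ}(\mathcal C,\epsilon/2)^2/\epsilon\big)$;
2. $\displaystyle\mathsf{CSQ}(\mathcal C,\epsilon)=O\Big(\frac{\ell^2}{\gamma_0^2\epsilon^2}\,\mathsf{MSQ}\big(\mathcal C,\gamma_0\epsilon/12\big)^3\Big).$

The proof is in Section III-D. Together, the theorems give the characterization.

**Corollary 1.** *Let $\mathcal C_n$ be classes on domains of size $2^{\mathrm{poly}(n)}$. The following are equivalent:*

- *(a) $\mathsf{CSQ}(\mathcal C_n,\epsilon)\le\mathrm{poly}(n,1/\epsilon)$;*
- *(b) $1/\operatorname{mar}(\mathcal C_n,1-\epsilon)\le\mathrm{poly}(n,1/\epsilon)$;*
- *(c) $1/\operatorname{mar}(\mathcal C_n,0)\le\mathrm{poly}(n)$ and $\mathsf{MSQ}(\mathcal C_n,\epsilon)\le\mathrm{poly}(n,1/\epsilon)$.*

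*Proof.* The lower bound in Theorem 1, with error $\epsilon/4$ and $\delta=\epsilon/2$, shows that (a) implies (b). The upper bound with $\delta=\epsilon$ gives the converse. Theorem 2 shows that (a) and (c) are equivalent. ∎

Section IV shows that neither condition in (c) implies the other.

## III. Main Technical Results

We first turn a successful learner into a feature map with a large centered margin. We then show that an ordinary margin lets us do this even for a learner that uses general SQs.

### A. A Feature Space Representation

The signed measures of noiseless distributions with target $f$ form the set
$$\mathcal M_f=\{\mu:\ f\mu\ge0,\ \|\mu\|_1=1\}.$$

**Lemma 1.** $\displaystyle\operatorname{mar}_\nu(\mathcal C)=\max_\Phi\ \min_{f\in\mathcal C}\ \min_{\mu\in\mathcal M_f}\|\Phi[\mu-\nu]\|$.

*Proof.* Fix $\Phi$ and $f$. The set $\{\Phi[\mu]:\mu\in\mathcal M_f\}$ is the convex hull of the vectors $f(x)\Phi(x)$. By the minimax theorem,
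$$\max_{\|w\|\le1}\min_x\langle w,f(x)\Phi(x)-\Phi[\nu]\rangle=\min_{\mu\in\mathcal M_f}\max_{\|w\|\le1}\langle w,\Phi[\mu-\nu]\rangle .$$
The inner maximum on the right is $\|\Phi[\mu-\nu]\|$. ∎

The next lemma combines the standard simulation of an SQ learner with Fact 1. It is proved in Appendix A.

**Lemma 2.** *Fix a learner of complexity $Q$ and a distribution $D_0$. There is a random query $\psi$, depending only on these two, with the following property. Let $D$ be a distribution and $\delta\in(0,1]$. Suppose that, against every oracle for $D$, the learner outputs with probability at least $2/3$ a predictor $h$ such that*
$$\langle h,\mu_D\rangle\ge\|\mu_{D_0}\|_1+\delta .$$
*Then*
$$\mathbb E_\psi\Big[\big(\mathbb E_D[\psi]-\mathbb E_{D_0}[\psi]\big)^2\Big]\ge\frac{\delta^2}{3Q^3}.$$
*If the learner uses only CSQs, then $\psi$ is a CSQ.*

We will specify a distribution by its marginal $M$ and its signed measure $\mu$. This defines the distribution $D(x,y)=\frac12(M(x)+y\mu(x))$ whenever $M\ge|\mu|$. In particular, every $\nu$ with $\|\nu\|_1\le1$ is the signed measure of some distribution.

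### B. Proof of Theorem 1

**Lower bound.** Let $Q=\mathsf{CSQ}(\mathcal C,\epsilon)$ and $\|\nu\|_1\le1-2\epsilon-\delta$. Apply Lemma 2 to an optimal learner and a distribution $D_0$ with signed measure $\nu$. This gives a random CSQ $\phi$. Regard the random variable $\phi(x)$ as a vector $\Phi(x)$ in $L^2$. Its norm is at most one.

For any $f\in\mathcal C$ and $\mu\in\mathcal M_f$, a successful output satisfies $\langle h,\mu\rangle\ge1-2\epsilon\ge\|\nu\|_1+\delta$. Hence,
$$\|\Phi[\mu-\nu]\|^2=\mathbb E\big[\langle\phi,\mu-\nu\rangle^2\big]\ge\frac{\delta^2}{3Q^3}.$$
Lemma 1 gives $\operatorname{mar}_\nu(\mathcal C)\ge\delta/(2Q^{3/2})$. Taking the infimum over $\nu$ proves the bound.

**Upper bound.** Let $\mu\in\mathcal M_f$ be the true signed measure. If Algorithm 1 returns $\phi$, then
$$\langle\phi,\mu\rangle\ge\|\nu\|_1-3\tau>\rho-\delta=1-2\epsilon .$$
By Fact 1, its loss is below $\epsilon$.

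To count the updates, consider the potential
$$V(s)=\ln\sum_x2\cosh s(x)-\langle s,\mu\rangle .$$
It starts at $\ell$, and it is nonnegative because $\langle s,\mu\rangle\le\max_x|s(x)|$. The distribution $P(x,y)\propto \exp(ys(x))$ has signed measure $\nu$. In an update, the direction $g=\operatorname{sign}[e]\,\phi$ satisfies $\langle g,\mu-\nu\rangle\ge|e|-\tau>\tau$. Hoeffding's lemma gives
$$V(s+\tau g)-V(s)=\ln\mathbb E_P\big[\exp(\tau Yg(X))\big]-\tau\langle g,\mu\rangle\le\tau\langle g,\nu-\mu\rangle+\frac{\tau^2}2\le-\frac{\tau^2}{2}.$$
So there are at most $T=2\ell/\tau^2$ updates.

A round with $\|\nu\|_1>\rho$ always updates or returns. In any other round, Lemma 1 shows that $v=\Phi[\mu-\nu]$ has norm at least $\operatorname{mar}(\mathcal C,\rho)\ge8L\tau$. Since $\mathbb E\langle\xi,v\rangle^4\le3\|v\|^4$, the Paley–Zygmund inequality gives $|\langle\xi,v\rangle|\ge\|v\|/2$ with probability at least $3/16$. By Hoeffding's inequality, some value is clipped with probability at most $2|\mathcal X|\exp(-L^2/2)=1/16$. Thus, with probability at least $1/8$, we have $|\langle\phi,\mu-\nu\rangle|\ge4\tau$, which forces an update.

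The expected number of rounds is therefore at most $8(T+1)$. By Markov's inequality, stopping after $\lceil24(T+1)\rceil$ rounds leaves success probability at least $2/3$. Both this number and $1/\tau$ satisfy the stated bound. ∎

### C. Hiding the Input Distribution

A general SQ learner might identify the target from the marginal $|\mu|$, even when correlations cannot distinguish $\mu$ from $\nu$. We prevent this by adding inputs with uniformly random labels. They change the marginal without changing the sign of the MMSE.

The added inputs are chosen using a large-margin separator $g_f$ of the target. The product $g_f\mu$ is a *nonnegative* measure comparable to $|\mu|$, and yet it is *linear* in $\mu$. This leads to the following lemma, proved in Appendix B.

**Lemma 3.** *Let $\gamma_0=\operatorname{mar}(\mathcal C,0)$ and $\|\nu\|_1\le1$. There are a distribution $D_0$ with signed measure $\gamma_0\nu/4$ and, for each SQ $\psi$, a map $\Psi_\psi$ from $\mathcal X$ to a Euclidean unit ball, such that the following holds. For every $f\in\mathcal C$ and $\mu\in\mathcal M_f$, some distribution $D$ with signed measure $\gamma_0\mu/4$ satisfies*
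$$\big|\mathbb E_D[\psi]-\mathbb E_{D_0}[\psi]\big|\le\big\|\Psi_\psi[\mu-\nu]\big\|\qquad\text{for all SQs }\psi .$$

The maps $\Psi_\psi$ do not depend on $f$ or $\mu$. So whatever an SQ detects about the noisy distribution, fixed correlations detect about the noiseless one.

### D. Proof of Theorem 2

**Part 1.** The bound on $1/\gamma_0$ is Theorem 1 with $\epsilon=1/4$ and $\delta=1/2$.

For the second bound, let $D$ have Massart noise with target $f$. Write $\mu_D=\lambda\mu$ with $\lambda\in[0,1]$ and $\mu\in\mathcal M_f$. Fact 1 gives
$$\mathcal L_D(h)-\mathit{opt}=\lambda\Big(\frac12-\frac12\langle h,\mu\rangle\Big).\tag{1}$$
If $\lambda\le\epsilon$, every predictor is good enough. Assume that $\lambda>\epsilon$.

Let $Q=\mathsf{CSQ}(\mathcal C,\epsilon/2)$ and $\zeta=\epsilon/(2Q)$. For each $\hat\lambda\in\{\zeta,2\zeta,\dots,\lceil1/\zeta\rceil\zeta\}$, run the CSQ learner with fresh coins. Answer each of its queries by asking it under $D$ with tolerance $\zeta$ and dividing by $\hat\lambda$.

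Some $\hat\lambda$ lies in $[\lambda,\lambda+\zeta]$. In that run, each answer is within $2\zeta/\hat\lambda\le1/Q$ of its value under $\mu$. By (1), the run outputs a predictor of excess loss at most $\epsilon/2$ with probability at least $2/3$. Finally, query every output with tolerance $\zeta$ and keep the best one. This adds at most $\zeta\le\epsilon/2$ to the loss. The total complexity is $O(Q^2/\epsilon)$.

**Part 2.** Let $\alpha=\gamma_0\epsilon/12$ and $Q=\mathsf{MSQ}(\mathcal C,\alpha)$. Fix $\nu$ with $\|\nu\|_1\le1-\epsilon$, and take $D_0$ and $\Psi_\psi$ from Lemma 3. Let $\psi$ be the random query that Lemma 2 gives for the Massart learner and $D_0$. Regard the random vector $\Psi_\psi(x)$ as an element $\Phi(x)$ of a vector-valued $L^2$ space. Then $\|\Phi(x)\|\le1$.

Let $f\in\mathcal C$ and $\mu\in\mathcal M_f$, and take $D$ from Lemma 3. Since $f\mu_D\ge0$, this distribution has Massart noise. By Fact 1, a successful output on $D$ satisfies
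$$\langle h,\mu_D\rangle\ge\frac{\gamma_0}4-2\alpha=\frac{\gamma_0(1-\epsilon)}4+\alpha\ge\|\mu_{D_0}\|_1+\alpha .$$
Lemmas 3 and 2 now give
$$\|\Phi[\mu-\nu]\|^2=\mathbb E_\psi\|\Psi_\psi[\mu-\nu]\|^2\ge\mathbb E_\psi\Big[\big(\mathbb E_D[\psi]-\mathbb E_{D_0}[\psi]\big)^2\Big]\ge\frac{\alpha^2}{3Q^3}.$$
By Lemma 1, $\operatorname{mar}(\mathcal C,1-\epsilon)^2\ge\alpha^2/(3Q^3)$. The upper bound in Theorem 1 with $\delta=\epsilon$ finishes the proof. ∎

## IV. Learning Specific Hypothesis Classes

**Large-margin half-spaces:** In the problem $\mathcal H_{d,\gamma}$, inputs lie in the unit ball of $\mathbb R^d$. The target is $\operatorname{sign}[\langle w,x\rangle]$ for a unit vector $w$ such that $|\langle w,X\rangle|\ge\gamma$ almost surely. The two complexities are defined as before.

**Theorem 3.** *There is a constant $c>0$ such that, for all $\gamma\in(0,1)$, $\epsilon\in(0,1/2)$ and $d\ge1/\gamma$,*
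$$c\gamma\exp\Big(c\min\Big\{\gamma^{-1/2},\Big(\frac{1-2\epsilon}{\epsilon\gamma}\Big)^{2/5}\Big\}\Big)\ \le\ \mathsf{CSQ}(\mathcal H_{d,\gamma},\epsilon)\ \le\ (2d)^{O(\gamma^{-1/2}\log(1/\epsilon))}.$$
*The upper bound also holds for the running time.*

For $d\le\gamma^{-O(1)}$ and $\gamma^{O(1)}\le\epsilon\le\gamma^{1/4}$, both sides are $\exp(\tilde\Theta(\gamma^{-1/2}))$ as $\gamma\to0$. For error $\frac12-\theta$, the lower bound is at least $c\gamma\exp(c(\theta/\gamma)^{2/5})$. Hence, complexity $\mathrm{poly}(1/\gamma)$ permits only $\theta=O(\gamma\log^{5/2}(1/\gamma))$. Thresholding along an estimate of $\mathbb E[YX]$ already gives $\theta=\Omega(\gamma)$.

The same exponent governs Massart noise.

**Theorem 4.** *There is a constant $c>0$ such that, for all $\gamma\in(0,1)$, $d\ge1/\gamma$ and $0<\epsilon\le\gamma^{1/4}/64$,*
$$c\gamma\exp(c\gamma^{-1/2})\le\mathsf{MSQ}(\mathcal H_{d,\gamma},\epsilon)\le(2d)^{O(\gamma^{-1/2}\log(1/\epsilon))}.$$
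*The lower bound holds even if the input distribution is known and every noise rate is at most $23/48$.*

Both lower bounds use juntas that test whether a subset of the coordinates sums to zero. Let $n$ be a positive multiple of $4$, let $q\ge2$ be an integer, and let $U$ be uniform on $\{-q,\dots,q\}^n$. For $\mathcal J\subseteq\{1,\dots,n\}$, define
$$S_{\mathcal J}(x)=\sum_{i\in\mathcal J}x_i,\qquad f_{\mathcal J}(x)=\operatorname{sign}\big[S_{\mathcal J}(x)^2-\tfrac12\big].$$
Put $\Delta=q^2/(16\sqrt n)$ and $\sigma^2=q^6n(3/4)^n$. The next lemma gives a signed density that has the sign of $f_{\mathcal J}$ but is hard to distinguish from a constant.

**Lemma 4.** *Let $\mathcal J$ be uniform among the subsets of size $n/2$. There is an even function $W:\mathbb Z\to\mathbb R$ with the following properties.*

- *(a) $W(0)\le-q^3/4$, $W(j)\ge1/6$ for $j\ne0$, and $|W|\le q^3/2$.*
- *(b) Every $\phi$ with $|\phi|\le1$ satisfies $\mathbb E_{\mathcal J}\big[\big(\mathbb E_U[\phi\cdot(W(S_{\mathcal J})-1)]\big)^2\big]\le\sigma^2$.*
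- *(c) The number $N=\mathbb E_U|W(S_{\mathcal J})|$ does not depend on $\mathcal J$. If $\sigma\le\Delta$, then $N\ge1+\Delta$.*

The lemma is proved in Appendix C, and the two theorems in Appendices D and E.

**Conjunctions:** Diakonikolas et al. (2025) give a distribution-free agnostic SQ learner for conjunctions on $\{-1,1\}^n$ with error $\mathit{opt}+\epsilon$ and complexity $2^{n^{1/3}\mathrm{polylog}(n/\epsilon)}$. See also the statement in Patel (2026). Theorem 2 transfers this bound to correlations.

**Corollary 2.** *Conjunctions on $\{-1,1\}^n$ have CSQ complexity at most $2^{n^{1/3}\mathrm{polylog}(n/\epsilon)}$.*

*Proof.* A conjunction of $k$ literals $b_ix_i$ is the sign of $\sum_i b_ix_i-k+1$, whose absolute value is at least one. The features $(1,x)/\sqrt{n+1}$ therefore give $\gamma_0\ge(n+1)^{-3/2}$. An agnostic learner is in particular a Massart learner, so Part 2 of Theorem 2 applies. ∎

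**Half-spaces in three dimensions:** Theorem 4 is proved on a finite class, so polynomial margin complexity does not imply Massart learnability. The reverse implication also fails.

Hatami et al. (2020) construct $2^n\times2^n$ sign matrices of sign-rank $3$ and discrepancy $2^{-\Omega(n)}$. Discrepancy and margin agree up to a constant factor (Linial and Shraibman, 2009). This gives a class of half-spaces on at most $2^n$ points of $\mathbb R^3$ with margin complexity $2^{\Omega(n)}$.

This class has polynomial $\mathsf{MSQ}$. Indeed, for every distribution $M$ on $\mathbb R^3$, there are $\mathrm{poly}(1/\epsilon)$ pairs $A\subseteq B$ with $M(B\setminus A)\le\epsilon/4$ such that each half-space lies between the sets of some pair (Braverman et al., 2021). Start with $M$ uniform on the domain, and query the probability of each $B\setminus A$ with tolerance $\epsilon/8$.

If an answer exceeds $\epsilon/2$, multiply $M$ on that set by $\exp(\epsilon/8)$, normalize, and repeat. By Hoeffding's lemma, each update reduces $\mathrm{KL}(D_X\|M)$ by at least $\epsilon^2/128$, so there are $O(n/\epsilon^2)$ updates. When no answer exceeds $\epsilon/2$, every $B\setminus A$ has probability at most $5\epsilon/8$. Estimating the loss of each set $A$ within $\epsilon/8$ and choosing the best then gives loss at most $\mathit{opt}+\epsilon$.

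## Conclusion

We characterized the query complexity of distribution-independent evolvability under the 0-1 loss. The sign rule reduces learning to refuting signed measures of small 1-norm, and the centered margin measures the cost of doing so. As a consequence, strong CSQ learning is equivalent to weak CSQ learning together with SQ learning under Massart noise. For large-margin half-spaces, the gap between weak and strong is exponential.

Three questions remain. We do not know whether Part 2 of Theorem 2 can preserve polynomial running time. For half-spaces at constant error, the exponent is only located between $2/5$ and $1/2$. Finally, our results do not decide whether conjunctions have polynomial CSQ complexity at every fixed error.

## Appendix A: Proof of Lemma 2

We may assume that the learner makes exactly $Q$ queries and outputs a predictor, whatever answers it receives. Run it with the exact answers for $D_0$. Let $\psi_1,\dots,\psi_Q$ be its queries and $h_0$ its output, and set $\psi_0(x,y)=yh_0(x)$. Let $\psi=\psi_j$ for an independent uniform $j\in\{0,\dots,Q\}$.

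Given $D$, consider the oracle that returns the value under $D_0$ whenever this is within $1/Q$ of the value under $D$. Otherwise, it returns the value under $D$. This is a valid oracle for $D$, so the learner succeeds against it with probability at least $2/3$.

Fix coins for which it succeeds. If the expectations of some $\psi_j$ with $j\ge1$ differ by more than $1/Q$, then they differ by at least $\delta/Q$. If there is no such $j$, the two runs coincide, and the output is $h_0$. In that case,
$$\mathbb E_D[\psi_0]-\mathbb E_{D_0}[\psi_0]\ge\langle h_0,\mu_D\rangle-\|\mu_{D_0}\|_1\ge\delta .$$
Either way, one of the $Q+1$ differences is at least $\delta/Q$ in absolute value. The mean square difference is therefore at least
$$\frac23\cdot\frac1{Q+1}\cdot\frac{\delta^2}{Q^2}\ge\frac{\delta^2}{3Q^3}.\qquad∎$$

## Appendix B: Proof of Lemma 3

Let $\Phi_0$ and $(w_f)$ attain $\gamma_0$, and set $g_f(x)=\langle w_f,\Phi_0(x)\rangle$. Then $\gamma_0\le fg_f\le1$. Choose a probability distribution $M\ge|\nu|$. Let $D_0$ have marginal $M$ and signed measure $\gamma_0\nu/4$.

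Write a query as $\psi(x,y)=a(x)+yb(x)$, where $|a|,|b|\le1$. Let $\bar a=\langle a,M\rangle$, and define
$$\Psi_\psi(x)=\frac{\sqrt2}{4}\Big((a(x)-\bar a)\,\Phi_0(x),\ \gamma_0b(x)\Big).$$
Its norm is at most $\sqrt{10}/4<1$.

Given $f$ and $\mu\in\mathcal M_f$, set
$$\beta=\tfrac14\langle g_f,\mu-\nu\rangle,\qquad M'=(1-\beta)M+\tfrac14\,g_f\cdot(\mu-\nu).$$
The total mass of $M'$ is one. Since $|\beta|\le1/2$ and $g_f\mu\ge\gamma_0|\mu|$, we have pointwise
$$M'\ge\tfrac12M-\tfrac14|\nu|+\tfrac{\gamma_0}4|\mu|\ge\tfrac{\gamma_0}{4}|\mu| .$$
Hence, there is a distribution $D$ with marginal $M'$ and signed measure $\gamma_0\mu/4$. For this distribution,
$$
\begin{aligned}
\mathbb E_D[\psi]-\mathbb E_{D_0}[\psi]&=\langle a,M'-M\rangle+\tfrac{\gamma_0}4\langle b,\mu-\nu\rangle\\
&=\tfrac14\big\langle(a-\bar a)g_f+\gamma_0b,\ \mu-\nu\big\rangle\\
&=\Big\langle\tfrac1{\sqrt2}(w_f,1),\ \Psi_\psi[\mu-\nu]\Big\rangle .
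\end{aligned}
$$
The first vector in the last line has norm at most one, so the Cauchy–Schwarz inequality proves the lemma. ∎

## Appendix C: Proof of Lemma 4

We take a second difference at the origin and remove its low frequencies:
$$W(j)=1-\frac{q^3}{4\pi}\int_{\pi/q\le|\theta|\le\pi}(1-\cos\theta)\,e^{\mathrm ij\theta}\,d\theta .$$
By symmetry, $W$ is real and even.

**Proof of (a).** Integrating over all of $[-\pi,\pi]$ and correcting for the omitted interval gives
$$W(j)=1-\frac{q^3}2\,\mathbb 1\{j=0\}+\frac{q^3}4\,\mathbb 1\{|j|=1\}+E(j),$$
where
$$|E(j)|\le\frac{q^3}{4\pi}\int_{-\pi/q}^{\pi/q}\frac{\theta^2}2\,d\theta=\frac{\pi^2}{12}<\frac56 .$$
All three bounds follow, since $q^3/4\ge2>11/6$.

**Proof of (b).** For $\pi/q\le|\theta|\le\pi$, the real number $c_\theta=\mathbb E_U[e^{\mathrm i\theta x_1}]$ satisfies
$$|c_\theta|=\Big|\frac{\sin((2q+1)\theta/2)}{(2q+1)\sin(\theta/2)}\Big|\le\frac{\pi}{(2q+1)|\theta|}<\frac12 .$$
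Consider the $2^n$ functions $e^{\mathrm i\theta S_{\mathcal J}}$, indexed by all subsets $\mathcal J$. Their Gram matrix in $L^2(U)$ is the $n$-th tensor power of $\begin{pmatrix}1&c_\theta\\c_\theta&1\end{pmatrix}$, so its largest eigenvalue is at most $(3/2)^n$. As $\mathbb E_U[\phi^2]\le1$,
$$\sum_{\mathcal J}\big|\mathbb E_U[\phi\,e^{\mathrm i\theta S_{\mathcal J}}]\big|^2\le(3/2)^n .$$
At least $2^n/(n+1)$ subsets have size $n/2$. The average over these subsets is therefore at most $(n+1)(3/4)^n$.

The weight $\frac{q^3}{4\pi}(1-\cos\theta)$ integrates to at most $q^3/2$. By Minkowski's integral inequality, the expectation in (b) is at most $\frac{q^6}4(n+1)(3/4)^n\le\sigma^2$.

**Proof of (c).** The law of $S=S_{\mathcal J}$ is the same for all $\mathcal J$ of size $n/2$. Its variance is $\frac n2\cdot\frac{q(q+1)}3\le nq^2/4$. By Chebyshev's inequality, $|S|\le q\sqrt n$ with probability at least $3/4$. This interval contains at most $3q\sqrt n$ integers.

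Since $n/2$ is even, $S$ is distributed as the difference of two independent copies of one random variable. By the Cauchy–Schwarz inequality, zero is a most likely value. Hence $\mathbb P\{S=0\}\ge1/(4q\sqrt n)$.

Part (b) with $\phi\equiv1$ gives $\mathbb E_U[W(S)]\ge1-\sigma$. Using (a),
$$N=\mathbb E_U[W(S)]+2|W(0)|\,\mathbb P\{S=0\}\ge1-\sigma+2\Delta .\qquad∎$$

## Appendix D: Proof of Theorem 3

### A. Lower Bound

Map the grid into the unit ball of $\mathbb R^{n^2+1}$ by
$$x\mapsto\frac1{\sqrt2}\Big(\frac{x\otimes x}{q^2n},\ 1\Big).$$
For $|\mathcal J|=n/2$, the vector $(q^2n\,\mathbf 1_{\mathcal J}\otimes\mathbf 1_{\mathcal J},-\frac12)$ has norm at most $q^2n^2/\sqrt2$. Its inner product with the image of $x$ is $(S_{\mathcal J}(x)^2-\frac12)/\sqrt2$. Thus, $f_{\mathcal J}$ becomes a half-space with margin at least $\gamma$ provided that
$$2q^2n^2\le1/\gamma.\tag{2}$$
Condition (2) also gives $n^2+1\le d$. Composing queries and outputs with this map turns a learner for $\mathcal H_{d,\gamma}$ into a learner for the functions $f_{\mathcal J}$.

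Let $R=\epsilon/(1-2\epsilon)$ and $\Lambda=\min\{\gamma^{-1/2},(R\gamma)^{-2/5}\}$. If $\Lambda<52$, the claim is trivial for small $c$. Otherwise, let $n$ be the largest multiple of $4$ not exceeding $\Lambda/13$, and let
$$q=\max\{2,\lceil8R^{1/2}n^{1/4}\rceil\}.$$
Then $q^2\le\max\{4,256R\sqrt n\}$, which implies (2). Also, $\Delta\ge\max\{4R,\,1/(4\sqrt n)\}$.

We claim that the complexity $Q$ of any learner satisfies
$$Q^3\ge\frac1{768\,n\sigma^2}.\tag{3}$$
If $\sigma>\Delta$, the right side is below one. So assume that $\sigma\le\Delta$, and define
$$\mu_{\mathcal J}=U\cdot W(S_{\mathcal J})/N,\qquad \nu=U/N .$$
By Lemma 4, $\mu_{\mathcal J}\in\mathcal M_{f_{\mathcal J}}$ and $\|\nu\|_1=1/N<1$. Moreover,
$$N(1-2\epsilon)-1\ge\Delta(1-2\epsilon)-2\epsilon\ge\frac{\Delta(1-2\epsilon)}2\ge\frac1{16\sqrt n}.$$
The last step uses $\Delta\ge1/(4\sqrt n)$ if $\epsilon\le1/4$, and $\Delta\ge4R$ otherwise.

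Thus, Lemma 2 applies to every $\mu_{\mathcal J}$, with a reference of signed measure $\nu$ and with $\delta=1/(16\sqrt n\,N)$. Its random query $\phi$ does not depend on $\mathcal J$. Averaging over $\mathcal J$ and using Lemma 4(b), we get
$$\frac{\delta^2}{3Q^3}\le\mathbb E_\phi\mathbb E_{\mathcal J}\big[\langle\phi,\mu_{\mathcal J}-\nu\rangle^2\big]\le\frac{\sigma^2}{N^2},$$
which is (3).

By (2), $q^6n^2\le\gamma^{-3}/8$. Hence $Q^3\ge\gamma^3(4/3)^n/96$, and the bound follows from $n\ge\Lambda/13-4$. ∎

### B. Upper Bound

Let $t=\lceil\gamma^{-1/2}\ln(8/\epsilon)\rceil$, let $T_t$ be the Chebyshev polynomial of degree $t$, and set
$$r(z)=T_t(1+2z)/T_t(1+2\gamma).$$
We have $T_t(1+2\gamma)\ge\frac12(1+2\sqrt\gamma)^t\ge\frac12e^{t\sqrt\gamma}\ge4/\epsilon$. Therefore, $r\ge1$ on $[\gamma,1]$ and $|r|\le\epsilon/4$ on $[-1,0]$. By the Chebyshev recurrence, the absolute values of the coefficients of $r$ sum to at most $7^t$.

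The feature vector $\Psi(x)=(t+1)^{-1/2}(1,x,x^{\otimes2},\dots,x^{\otimes t})$ has norm at most one and dimension $K\le(d+1)^t$. For each $y\in\{-1,1\}$, there is a vector $u_y$ such that
$$r(y\langle w,x\rangle)=\langle u_y,\Psi(x)\rangle,\qquad\|u_y\|^2\le B:=(t+1)49^t .$$
Set $\beta=\epsilon/(16B)$ and $m=\lceil1/\beta\rceil$. Start with $h\equiv1$ and repeat these steps.

1. For each $y$, use CSQs of tolerance $\beta/K$ to estimate the entries of the symmetric matrix
$$A_y=\mathbb E\big[yY\,\mathbb 1\{h(X)=-y\}\,\Psi(X)\Psi(X)^{\top}\big].$$
Let $v_y$ be a unit eigenvector for the largest eigenvalue of the estimate.
2. For each $y$ and $j\in\{1,\dots,m\}$, let $E_{y,j}=\{x:h(x)=-y,\ \langle v_y,\Psi(x)\rangle^2\ge j/m\}$. Estimate $G_{y,j}=\mathbb E[yY\,\mathbb 1\{X\in E_{y,j}\}]$ with tolerance $\beta/4$.
3. If some estimate is at least $\beta/2$, change $h$ to $y$ on one such set $E_{y,j}$. Otherwise, return $h$.

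A change reduces the loss by exactly $G_{y,j}\ge\beta/4$. So there are at most $4/\beta$ changes.

It remains to show that the algorithm does not return while $\mathcal L_D(h)>\epsilon$. In that case, some $y$ has $\mathbb P\{Y=y,\ h(X)=-y\}\ge\epsilon/2$. The properties of $r$ give
$$u_y^{\top}A_yu_y\ge\frac\epsilon2-\frac{\epsilon^2}{16}\ge\frac\epsilon4 .$$
So $A_y$ has an eigenvalue of at least $4\beta$. The estimate is within $\beta$ of $A_y$ in operator norm, and hence $v_y^{\top}A_yv_y\ge2\beta$.

The function $p=\langle v_y,\Psi\rangle^2$ takes values in $[0,1]$ and is within $\beta$ of $\frac1m\sum_{j=1}^m\mathbb 1\{p\ge j/m\}$. Therefore, $\frac1m\sum_jG_{y,j}\ge\beta$. Some estimate in Step 2 is then at least $3\beta/4$, so the algorithm makes a change.

The number of queries, the inverse tolerance and the running time are polynomial in $K$, $B$ and $1/\epsilon$. All are at most $(2d)^{O(t)}$. ∎

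## Appendix E: Proof of Theorem 4

The reduction in Part 1 of Theorem 2 only reweights the input distribution. It preserves the margin and does not require a finite domain. Applying it to Theorem 3 gives the upper bound.

For the lower bound, take $q=2$, and let $n$ be the largest multiple of $4$ not exceeding $(8\gamma)^{-1/2}$. We may assume that $n\ge4$, as the claim is otherwise trivial for small $c$. Then (2) holds, $\Delta=1/(4\sqrt n)$, and $\epsilon\le1/(64\sqrt n)$. We again prove (3), and may assume that $\sigma\le\Delta$.

Let $D_{\mathcal J}$ have marginal $U$ and $\mathbb E[Y|x]=W(S_{\mathcal J}(x))/4$. By Lemma 4(a), this conditional mean has the sign of $f_{\mathcal J}$ and absolute value in $[1/24,1]$. Hence, all noise rates are at most $23/48$. Let $D_0$ have marginal $U$ and $\mathbb E[Y|x]=1/4$.

By Fact 1, a successful output on $D_{\mathcal J}$ satisfies
$$\langle h,\mu_{D_{\mathcal J}}\rangle\ge\frac N4-2\epsilon\ge\|\mu_{D_0}\|_1+\frac1{32\sqrt n}.$$
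For a query $\psi(x,y)=a(x)+yb(x)$, the common marginal gives
$$\mathbb E_{D_{\mathcal J}}[\psi]-\mathbb E_{D_0}[\psi]=\tfrac14\,\mathbb E_U\big[b\cdot(W(S_{\mathcal J})-1)\big].$$
Apply Lemma 2 with $\delta=1/(32\sqrt n)$, average over $\mathcal J$, and use Lemma 4(b). This yields $\delta^2/(3Q^3)\le\sigma^2/16$, which implies (3). As before, $Q^3\ge\gamma^3(4/3)^n/96$. Since $n\ge(8\gamma)^{-1/2}-4$, the lower bound follows. ∎
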